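# A Square Root Law for Value Functions of Linear Control Problems with Polyhedral State Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Neighboring Feasible Trajectories theorems show that an inward pointing condition makes the value function of a state constrained Mayer problem locally Lipschitz, even at corners. We ask which Lipschitz functions occur for the simplest data: linear dynamics, an affine cost, a polytope of controls and a possibly nonconvex finite union of polyhedra as state constraint. All data are rational and satisfy the inward pointing condition of Frankowska and Mazzola. The answer is a threshold of computational complexity. Upper bounds on such a value function can be certified to accuracy $\varepsilon$ by a nondeterministic machine with memory $O(\log(1/\varepsilon))$ in time $O(\varepsilon^{-\alpha})$, for every $\alpha>1/2$. Conversely, every Lipschitz function on a cube having this property for some $\alpha<1/2$ equals the value function of such a problem on an open subset of a state space of higher dimension. The critical case is left open. The first statement rests on a second order approximation by step controls, valid for arbitrary polyhedral obstacles. The construction behind the second shows that no order greater than two holds throughout this class for piecewise polynomial controls.**

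## I. INTRODUCTION

Let $A$ be an $n\times n$ matrix, $U\subset\mathbb R^n$ a compact convex polytope, $g:\mathbb R^n\to\mathbb R$ an affine function and $K$ a finite union of closed convex polyhedra. We study the control system

$$x'(t)=Ax(t)+u(t),\qquad u(t)\in U, \tag{I.1}$$

with measurable controls, subject to the state constraint

$$x(t)\in K\quad\text{for all } t. \tag{I.2}$$

Solutions of (I.1) are called trajectories, and those obeying (I.2) are called *feasible*. For $t_0\in[0,1]$ and $x_0\in K$, the value function of the Mayer problem is

$$V(t_0,x_0)=\inf\{g(x(1))\mid x(\cdot)\text{ feasible on }[t_0,1],\ x(t_0)=x_0\}. \tag{I.3}$$

The set $K$ need not be convex. A typical instance is a point mass with bounded acceleration that must avoid polyhedral obstacles in the space of positions and velocities.

Since Soner [17], regularity of $V$ has been derived from inward pointing conditions. A standard tool is a Neighboring Feasible Trajectories (NFT) theorem, which bounds the distance from a trajectory to the feasible ones by its constraint violation. For sets with corners, the classical condition gives linear estimates in $L^\infty$ [11], [5], but not in $W^{1,1}$ [4]. Frankowska and Mazzola [10] introduced a stronger condition that restores the $W^{1,1}$ estimate. They deduced that $V$ is locally Lipschitz and described the optimal synthesis through its Dini derivatives.

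To use this synthesis one would like to know what kind of Lipschitz function $V$ is, and how hard it is to obtain. For smooth problems without state constraints $V$ is semiconcave. It is therefore twice differentiable almost everywhere and has a rectifiable singular set [8]. Under state constraints, forms of semiconcavity are known for smooth domains and coercive, strictly convex Hamiltonians [7], [12]. In the opposite direction, analytic problems may have value functions that are not subanalytic [14], and piecewise affine problems in discrete time with infinite horizon may have infinitely many affine pieces [9]. Such examples exhibit particular irregularities. To our knowledge, the class of value functions of (I.1)-(I.3) has not been determined.

We determine it, apart from a critical case, for rational data satisfying the condition of [10]. Say that a function is *$\alpha$-certifiable* if its upper bounds can be verified nondeterministically to accuracy $\varepsilon$, in time $O(\varepsilon^{-\alpha})$ and with memory $O(\log(1/\varepsilon))$. For a function on a cube, Theorem 2.1 gives

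$$\begin{array}{c}\text{Lipschitz and $\alpha$-certifiable for some }\alpha<1/2\\ \Downarrow\\ \text{rational affine section of such a value function}\\ \Downarrow\\ \text{Lipschitz and $\alpha$-certifiable for all }\alpha>1/2 .\end{array}$$

The second implication requires a structural result. For a constant velocity set and a linear running cost, we show that some optimal path among polyhedral obstacles has a number of segments bounded by combinatorial data alone. For convex constraints, piecewise affine solutions are known from continuous linear programming [15]. The nonconvex case is obtained from Ramsey's theorem. Combined with the balancing lemma of Bárány and Grinberg [3], this shows that step controls with $N$ pieces reproduce the end point of any feasible trajectory, and respect the constraint, up to $O(N^{-2})$. Second order approximations without state constraints go back to Veliov [18].

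For the first implication we make a trajectory carry out an infinite computation in finite time. This device is due to Asarin and Maler [2], for discontinuous piecewise constant vector fields. Our code for stacks is that of Siegelmann and Sontag [16]. The link between precision and memory in perturbed machines appears in [1], and [6] characterizes polynomial time by polynomial differential equations. The difficulty here is created by the NFT theorem itself: *all* constraints can be relaxed by $\varepsilon$, at all times, for a price $O(\varepsilon)$. The computation must withstand such errors for nearly $\varepsilon^{-1/2}$ steps, and its output must move by $O(\varepsilon)$ only, without a logarithmic loss.

Section II states the main theorem. Sections III and IV prove the necessary condition and Section V the sufficient one. Consequences are drawn in Section VI.

## II. CHARACTERIZATION THEOREM

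Throughout, $|\cdot|$ is the maximum norm, $d_K$ the corresponding distance to $K$, and $t_\pm=\max\{\pm t,0\}$. We write $C_K(x)$ and $N_K(x)$ for Clarke's tangent and normal cones. The letter $C$ denotes constants that may change from line to line.

A set is *polyhedral* if it is a finite union of closed convex polyhedra. It is *rational* if these are given by inequalities with rational coefficients. Every closed set defined by a Boolean combination of rational affine inequalities is of this kind. The distance to such a set is a rational piecewise affine function.

**Hypothesis (H):**

i) $A$ and $g$ have rational coefficients, $U$ is a rational polytope and $K$ is a nonempty rational polyhedral set.

ii) $\operatorname{Int}C_K(x)\ne\emptyset$ for all $x\in\partial K$. For every $\varrho>0$ there is $\rho>0$ such that, whenever $x\in\partial K$, $|x|\le\varrho$ and $v\in(Ax+U)\setminus\operatorname{Int}C_K(x)$, some $\bar v\in Ax+U$ satisfies

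$$\max\{\langle\eta,\bar v\rangle,\ \langle\eta,\bar v-v\rangle\}\le-\rho|\eta|\qquad\forall\,\eta\in N_K(x). \tag{II.1}$$

Part ii) is the inward pointing condition of [10]. By [10, Theorem 2.1], for every $\varrho$ there is $C$ with the following property. Each trajectory $\hat x$ on $[0,1]$ with $\hat x(0)\in K$ and $|\hat x(0)|\le\varrho$ admits a feasible trajectory $x$ with $x(0)=\hat x(0)$ and

$$\|x-\hat x\|_\infty\le C\max_{t\in[0,1]}d_K(\hat x(t)). \tag{II.2}$$

We need only this uniform estimate, for which a complete proof is given in [5].

*Definition:* Let $\alpha>0$. A function $\varphi:[0,1]^d\to[0,1]$ is *$\alpha$-certifiable* if there is a nondeterministic multitape Turing machine that behaves as follows. Its input is an integer $k\ge1$ and a point $(a,r)\in[0,1]^{d+1}\cap2^{-k}\mathbb Z^{d+1}$, written in binary.

- Every computation uses $O(2^{\alpha k})$ steps and $O(k)$ tape cells.
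- If $r\ge\varphi(a)+2^{-k}$, some computation accepts.
- If $r\le\varphi(a)-2^{-k}$, no computation accepts.

The range $[0,1]$ is only a normalization, since $g$ can be shifted and rescaled.

**Theorem 2.1:** *Let $\varphi:[0,1]^d\to[0,1]$.*

*(a) Suppose that $\varphi(a)=V(0,\iota(a))$, where $V$ is the value function of a problem satisfying (H) and $\iota:[0,1]^d\to K$ is a rational affine map. Then $\varphi$ is Lipschitz and $\alpha$-certifiable for every $\alpha>1/2$.*

*(b) Suppose that $\varphi$ is Lipschitz and $\alpha$-certifiable for some $\alpha<1/2$. Then there are $n>d$, a problem in $\mathbb R^n$ satisfying (H), and a nonempty open box $\Omega\subset\mathbb R^{n-d}$, such that $[0,1]^d\times\Omega\subset\operatorname{Int}K$ and*

$$V(t,(a,\omega))=\varphi(a)\qquad\forall\,t\in[0,1/4],\ a\in[0,1]^d,\ \omega\in\Omega. \tag{II.3}$$

*The system can be taken to consist of chains of integrators, with $U$ a box.*

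**Remark:**

1. Part (b) applies to every Lipschitz function that can be evaluated to accuracy $2^{-k}$ in time polynomial in $k$ and space linear in $k$. The dimension $n$ depends on $\varphi$.

2. Both re-entrant corners and state dependent velocities are needed in (b). If $K$ is convex, then $V(t,\cdot)$ is convex. If $A=0$, then $V$ is piecewise affine, since Step 4 of the next proof reduces the problem to finitely many linear programs.

3. The theorem does not decide the case where the infimum of the admissible exponents is exactly $1/2$. Nor do we claim that different exponents define different classes, which is a question of complexity theory. Corollary 6.1 gives an unconditional sense in which $1/2$ is sharp.

## III. CONSTANT VELOCITY SETS

Let $F$ be a compact convex polytope with at most $f$ nonempty faces, $F$ included. Let $P_1,\dots,P_m$ be closed convex polyhedra, each defined by at most $\ell$ inequalities.

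In this section a *path* is a Lipschitz map $\gamma$ from a compact interval to $\bigcup_iP_i$ with $\gamma'\in F$ a.e. It is *$N$-simple* if its domain can be cut into at most $N$ intervals, on each of which $\gamma$ is affine and takes values in a single $P_i$. If $\gamma(s),\gamma(t)\in P_i$, then by convexity the chord of $\gamma$ over $[s,t]$ is a path in $P_i$.

**Theorem 3.1:** *There is $N_0=N_0(m,\ell,f)$ with the following property. For every path $\gamma$ and every $c\in\mathbb R^n$, some $N_0$-simple path $\tilde\gamma$ with the same domain and end points satisfies*

$$\int\langle c,\tilde\gamma\rangle\,dt\le\int\langle c,\gamma\rangle\,dt .$$

*Consequently $\int\gamma\,dt$ lies in the convex hull of the integrals of such paths.*

*Proof:* Call $\langle c,\gamma(\cdot)\rangle$ the *profile* of $\gamma$, and its integral the *cost*. For a face $G$ of $F$ and a subset $I$ of the inequalities defining some $P_i$, let $G_I$ be the set of vectors of $G$ orthogonal to the normals of all inequalities in $I$.

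Whenever $G_I\neq\emptyset$ and $\langle c,\cdot\rangle$ is constant on $G_I$, put this constant into a set $\Lambda$. Add to $\Lambda$ the numbers $\min_F\langle c,\cdot\rangle-1$ and $\max_F\langle c,\cdot\rangle+1$. Then $\Lambda$ has at most $L=m2^\ell f+2$ elements.

*Step 1. If $\gamma(s),\gamma(t)\in P_i$, these points are joined over $[s,t]$ by an $L$-simple path in $P_i$ whose profile is convex, with slopes in $\Lambda$.*

By compactness, some path $\zeta$ has least cost among the paths in $P_i$ joining the two points. Its profile is convex. Otherwise it would lie strictly above its chord inside some subinterval, and using the chord of $\zeta$ there would lower the cost.

For almost every $r$, let $I$ be the set of inequalities active at $\zeta(r)$, and let $G$ be the face containing $\zeta'(r)$ in its relative interior. Then $\zeta'(r)\in G_I$.

Suppose that a pair $(I,G)$ occurs on a set $E$ of positive measure and that $\langle c,\cdot\rangle$ is not constant on $G_I$. Choose a difference $v$ of two points of $G_I$ with $\langle c,v\rangle<0$. After shrinking $v$ and $E$, we have $\zeta'\pm v\in G$ on $E$. Take $r_0\in E$ such that every neighborhood of $r_0$ meets $E$ in positive measure. In a small neighborhood of $r_0$, choose $E_1,E_2\subset E$ of equal positive measure, with $E_1$ to the left of $E_2$. Add to $\zeta(r)$ the vector

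$$v\int_s^r(\mathbf 1_{E_1}-\mathbf 1_{E_2}).$$

The inequalities in $I$ are unaffected, and the others are strict near $r_0$. We obtain a path in $P_i$ with the same end points and smaller cost, a contradiction.

Hence the slopes of the profile belong to $\Lambda$. Being convex, the profile has at most $L$ affine pieces. Replace $\zeta$ by its chord on each of them.

*Step 2. A replacement rule.* Let $\psi$ be the profile of $\gamma$, and put $\psi_\lambda(r)=\psi(r)-\lambda r$. Let $\lambda<\mu$ be consecutive elements of $\Lambda$. Assume that $\gamma(s),\gamma(t)\in P_i$ and

$$\psi_\lambda(s)=\min_{[s,t]}\psi_\lambda,\qquad\psi_\mu(t)=\min_{[s,t]}\psi_\mu. \tag{III.1}$$

Then the profile $\chi$ of the path from Step 1 satisfies $\chi\le\psi$ on $[s,t]$. Indeed, its slopes are at most $\lambda$ up to some time, and at least $\mu$ afterwards. Before that time,

$$\chi(r)\le\psi(s)+\lambda(r-s)\le\psi(r).$$

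After it,

$$\chi(r)\le\psi(t)-\mu(t-r)\le\psi(r).$$

*Step 3. If $N>N_0$, an $N$-simple path can be replaced by an $(N-1)$-simple one, with the same end points and no greater cost.*

We may assume that its partition has exactly $N$ intervals. Mark every $(L+1)$-th partition point. Color each triple $r<r'<r''$ of marked points by the set

$$\Big\{\lambda\in\Lambda\ \Big|\ \min_{[r,r']}\psi_\lambda\le\min_{[r',r'']}\psi_\lambda\Big\}.$$

There are at most $2^L$ colors. If $N_0$ is large in terms of $m$ and $L$, Ramsey's theorem gives marked points $r_0<\dots<r_{3m+3}$ all of whose triples have the same color.

Put $J_k=[r_{k-1},r_k]$. For each $\lambda\in\Lambda$, the sequence $k\mapsto\min_{J_k}\psi_\lambda$ is either nondecreasing or decreasing. The first case occurs for the least element of $\Lambda$, and the second for the greatest. So there are consecutive $\lambda<\mu$ in $\Lambda$ for which the sequences are nondecreasing and decreasing, respectively.

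For $k=1,4,\dots,3m+1$, let $s_k'$ minimize $\psi_\mu$ on $J_k$, and let $s_k$ minimize $\psi_\lambda$ on $[s_k',r_{k+1}]$. By the monotonicity for $\lambda$, the point $s_k$ minimizes $\psi_\lambda$ on $[s_k,r_{3m+3}]$.

Since $\mu>\lambda$, it also minimizes $\psi_\mu$ on $[s_k',s_k]$. By the choice of $s_k'$ and the monotonicity for $\mu$, it then minimizes $\psi_\mu$ on all of $[r_0,s_k]$. Thus any two of these $m+1$ times satisfy (III.1).

At two of them, $\gamma$ lies in the same $P_i$. They are separated by a whole block $J_k$, hence by at least $L+1$ partition intervals. Step 2 replaces the path between them by at most $L$ segments, without raising the cost.

*Step 4. Passage to general paths.* Let $[s,t]$ be a subinterval of the domain, and put $t_0=s$. Given $t_j<t$, choose $P_i$ containing $\gamma(r)$ for a sequence $r\downarrow t_j$. Let $t_{j+1}$ be the last time in $[t_j,t]$ at which $\gamma$ lies in $P_i$. Then $\gamma(t_j),\gamma(t_{j+1})\in P_i$, and no index $i$ is used twice. The chords therefore form an $m$-simple path from $\gamma(s)$ to $\gamma(t)$.

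Doing this on the intervals of finer and finer partitions, we approximate $\gamma$ uniformly by simple paths. Step 3 reduces each of them to an $N_0$-simple path. The $N_0$-simple paths with given end points form a compact set, so a limit proves the first assertion. The second follows by separation. □

## IV. STEP CONTROLS AND CERTIFICATES

Write $K=P_1\cup\dots\cup P_m$, with each $P_i$ a nonempty convex polyhedron. We use two classical facts.

- Hoffman's bound [13]: the distance to $P_i$ is at most a constant times the largest violation of its defining inequalities.
- The Bárány-Grinberg lemma [3]: if $Z_0,Z_1,\dots$ are subsets of the unit ball of $\mathbb R^n$ with $0\in\operatorname{co}Z_j$, then one can choose $z_j\in Z_j$ so that all partial sums have norm at most $2n$.

The next theorem needs neither rational data nor inward pointing.

**Theorem 4.1:** *For every $\varrho>0$ there is $C$ with the following property. Let $x$ be feasible on $[0,1]$ with $|x(0)|\le\varrho$, and let $N\ge1$ be an integer. Then there is a trajectory $\tilde x$ with $\tilde x(0)=x(0)$ such that:*

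*i) its control is a step function with at most $CN$ pieces, each of length at most $1/N$;*

*ii) on each piece, $\tilde x$ stays within $CN^{-2}$ of a single $P_i$;*

*iii) $|\tilde x(1)-x(1)|\le CN^{-2}$.*

*Proof:* Put $h=1/N$ and $t_j=jh$, and let $u$ be the control of $x$. On $[t_j,t_{j+1}]$ define

$$\gamma_j(t)=x(t_j)+\int_{t_j}^t\big(Ax(t_j)+u(s)\big)\,ds .$$

Then $\gamma_j=x+O(h^2)$. So $\gamma_j$ is a path in the sense of Section III, with $F=Ax(t_j)+U$, once the inequalities of each $P_i$ are relaxed by $Ch^2$. The number $N_0$ does not depend on $j$, $h$ or $x$.

Let $\tilde\gamma$ be an $N_0$-simple path with the end points of $\gamma_j$. Then $\tilde u=\tilde\gamma'-Ax(t_j)$ is a step control with values in $U$. The difference $\tilde\gamma-\gamma_j$ is $O(h)$ and vanishes at both ends. Integration by parts gives

$$\int_{t_j}^{t_{j+1}}e^{-As}(\tilde u-u)\,ds=Ae^{-At_j}\int_{t_j}^{t_{j+1}}(\tilde\gamma-\gamma_j)\,ds+O(h^3). \tag{IV.1}$$

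Let $Z_j$ be the set of values of the first term on the right, as $\tilde\gamma$ varies. Its elements are $O(h^2)$, and $0\in\operatorname{co}Z_j$ by Theorem 3.1. The Bárány-Grinberg lemma selects paths $\tilde\gamma_j$ for which all partial sums of (IV.1) are $O(h^2)$.

Concatenate their controls, and let $\tilde x$ be the resulting trajectory. By variation of constants, $\tilde x(t_j)=x(t_j)+O(h^2)$ for all $j\le N$. Hence $\tilde x=\tilde\gamma_j+O(h^2)$ on $[t_j,t_{j+1}]$, and Hoffman's bound gives ii). □

*Proof of Theorem 2.1 (a):* Apply a feasible control for $\iota(a)$ from the initial state $\iota(a')$. The violation is $O(|a-a'|)$, so (II.2) shows that $\varphi$ is Lipschitz.

Given $(k,a,r)$, let $N$ be the least power of two with $N\ge C_*2^{k/2}$, where $C_*$ is fixed below. The machine guesses at most $CN$ pieces, one at a time. A piece consists of a duration $\sigma\le2/N$, a convex combination $v$ of the vertices of $U$, and an index $i$. Durations and weights are multiples of $N^{-3}$. The machine rejects as soon as the durations add up to more than $1$, and also if their final sum is less than $1$.

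Starting from $\iota(a)$, it updates the state by

$$x\mapsto x+\sigma(Ax+v)+\tfrac12\sigma^2A(Ax+v),$$

rounding to multiples of $N^{-3}$. It checks that both ends of the piece satisfy the inequalities of $P_i$ up to $C_1N^{-2}$. It accepts if all checks succeed and the computed end point $\bar x$ satisfies $g(\bar x)\le r$.

The local error is $O(N^{-3})$. So the computed states are within $O(N^{-2})$ of the exact trajectory of the guessed control. On each piece, that trajectory is within $O(N^{-2})$ of its chord. If the checks succeed, its violation is therefore $O(N^{-2})$, and (II.2) gives

$$g(\bar x)\ge\varphi(a)-C_2N^{-2}.$$

Conversely, apply Theorem 4.1 to an optimal trajectory, and round the switching times and control values. This changes the control by $O(N^{-2})$ in $L^1$. For $C_1$ large enough, the resulting guess passes the checks and, after enlarging $C_2$, satisfies $g(\bar x)\le\varphi(a)+C_2N^{-2}$.

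Choose $C_*$ so that $C_2N^{-2}<2^{-k}$. The machine then answers as required. It stores a bounded number of integers of $O(k)$ bits, and it runs in time $2^{k/2}$ times a polynomial in $k$. □

## V. PROBLEMS WITH A PRESCRIBED VALUE FUNCTION

Let $\varphi$ be as in Theorem 2.1 (b). Extend it to $\mathbb R^d$ by composing it with the coordinatewise projection onto the cube. Since $\alpha<1/2$, we may fix an integer $\nu\ge1$, as large as we wish, such that

$$Q=2\nu+4,\qquad q=Q+1,\qquad\alpha q\le\nu .$$

For digits $b_j\in\mathcal B=\{0,\dots,2^q-1\}^{d+1}$, write

$$(a_k,r_k)=\sum_{j=1}^k2^{-qj}b_j\in[0,1]^d\times[0,1].$$

**A stack machine.** We consider nondeterministic machines with finitely many states and $M$ stacks over the alphabet $\{1,3\}$, initially empty. An instruction changes the state and does one of four things:

- it pushes a given symbol on a stack;
- it pops a given symbol, and is enabled only if that symbol is on top;
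- it tests a stack for emptiness, and is enabled only if that stack is empty;
- it emits a given digit $b\in\mathcal B$.

A *run* is a sequence of successively enabled instructions from the initial state. Its *stage $k$* consists of the instructions after the $(k-1)$-th emission, up to and including the $k$-th.

**Lemma 5.1:** *There are such a machine and a constant $C$ with the following properties.*

*(M1) During stage $k$ of any run, each stack has height at most $k/4+C$. At most $Ck$ instructions have been executed since it last passed an emptiness test, or since the start.*

*(M2) If a run emits $b_1,\dots,b_k$, then $r_k\ge\varphi(a_k)-C2^{-qk}$, and its stage $k$ has at least $2^{\nu k}$ instructions.*

*(M3) For each $a\in[0,1]^d$ there is an infinite run with $(a_k,r_k)\to(a,\varphi(a))$, whose stage $k$ has at most $C2^{(\nu+1)k}$ instructions for every $k$.*

*Proof:* Fix an integer $C_0\ge\operatorname{Lip}\varphi+2$. We first describe a Turing machine. In stage $k$ it counts to $2^{\nu k}$, guesses $b_k$ and stores it. It then runs the certifying machine, at precision $qk$, on $(a_k,r_k+C_02^{-qk})$. This test is skipped if the last coordinate exceeds $1$. If the test is skipped or accepts, the machine emits $b_k$. Otherwise it stops.

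This gives (M2). If the $b_j$ are the digits of $(a,\varphi(a))$, then

$$r_k+C_02^{-qk}\ge\varphi(a_k)+2^{-qk},$$

so every stage can be completed. Stage $k$ uses $O(k)$ cells and $O(2^{\nu k})$ steps.

Represent each tape by two binary stacks. Distribute the symbols of each stack cyclically among $M'$ new stacks, keeping its height modulo $M'$ in the finite state. For large $M'$, all heights are at most $k/4+C$.

Finally, after each of these instructions, treat every stack in turn as follows. Move its contents to a spare stack, until it passes an emptiness test. Then move them back, until the spare stack passes one. This gives (M1) and multiplies the running time by $O(k)$, which proves (M3). □

**A polyhedral set that runs the machine.** The *code* of a stack $\sigma_1\dots\sigma_h$, read from the top, is $\sum_i\sigma_i4^{-i}$. It lies in

$$\{0\},\qquad[1/4,1/2]\qquad\text{or}\qquad[3/4,1], \tag{V.1}$$

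according as the stack is empty, has top $1$, or has top $3$.

We use real registers $Y=(w,s,\hat w,\hat s)$, with $w,\hat w\in\mathbb R$ and $s,\hat s\in\mathbb R^M$. In stage $k$, the intended value of $w$ is $w_k=2^{-Qk}$, and that of $s_l$ is $w_k$ times the code of stack $l$. The hatted registers are buffers. Each stack instruction has a linear guard and a linear update of $s$:

| Instruction on stack $l$ | Guard | Update |
|---|---|---|
| push $\sigma$ | none | $s_l\mapsto(s_l+\sigma w)/4$ |
| pop $\sigma$ | $\sigma w\le4s_l\le(\sigma+1)w$ | $s_l\mapsto4s_l-\sigma w$ |
| emptiness test | $s_l=0$ | identity |

In the state graph of the machine, replace each instruction by a directed chain with new interior vertices. Each edge of a chain either *writes* some registers or carries a *test*. A stack instruction becomes four edges:

1. write $\hat s$;
2. test the guard, and that $\hat s$ equals the update of $s$;
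3. write $s$;
4. test $s=\hat s$.

The emission of $b$ becomes six edges, which involve a further variable $z$:

1. test $z\ge w$;
2. test $z\le(3/4)^Qw$;
3. write $(\hat w,\hat s)$;
4. test $(\hat w,\hat s)=2^{-Q}(w,s)$;
5. write $(w,s)$;
6. test $(w,s)=(\hat w,\hat s)$.

The first two edges of this chain get the label $b_e=b$. All other edges get $b_e=0$. The resulting graph has no loops and no parallel or opposite edges. Let $\mathcal V$ be its vertex set, $o$ its initial vertex, and $(\mathbf e_i)$ the standard basis of $\mathbb R^{\mathcal V}$.

The output will be produced by the piecewise linear pulse

$$\Theta(z,w)=\kappa\Big(\min\Big\{\frac{w-z}{1-(7/8)^Q},\ \frac{z-(3/4)^Qw}{(7/8)^Q-(3/4)^Q}\Big\}\Big)_+ .$$

The function $\tau\mapsto\Theta(\tau^Q,1)$, $\tau\ge0$, is piecewise polynomial with break points $3/4$, $7/8$ and $1$. So a rational $\kappa>0$ makes its integral equal to $1$. By homogeneity, $\tau\mapsto\Theta(\tau^Q,w_k)$ is supported in $[\frac34 2^{-k},2^{-k}]$, and

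$$\int_0^1\Theta(\tau^Q,w_k)\,d\tau=2^{-qk}. \tag{V.2}$$

Note also that $0\le\Theta(z,w)\le Cz_+$.

Let $p\in\mathbb R^{\mathcal V}$ and $X=(X^a,X^r)\in\mathbb R^d\times\mathbb R$. For an edge $e=(i,j)$, let $S_e$ be the set of points $(z,p,Y,p',Y',X')$ satisfying:

- (S1) $p_i,p_j\ge0$, $p_i+p_j=z$, and the other coordinates of $p$ vanish;
- (S2) if $\min\{p_i,p_j\}>z/4$, then $p_j'\ge0$ and the test of $e$, if any, holds;
- (S3) each coordinate of $Y'$ vanishes, unless $e$ writes that register and $\min\{p_i,p_j\}\ge z/3$;
- (S4) $X'=b_e\Theta(z,w)$;
- (S5) $\max\{w,\hat w\}\le2^Qz$.

The union $S_0=\bigcup_eS_e$ is a rational polyhedral set. The intended initial values are

$$p=\mathbf e_o,\qquad w=\hat w=2^{-Q},\qquad s=\hat s=0,\qquad X=0. \tag{V.3}$$

Write $\tau=1-t$. An *$\varepsilon$-motion* is a $C^1$ map $(p,Y,X)$ on $[0,1]$ that starts within $\varepsilon$ of (V.3) and satisfies

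$$d_{S_0}(\tau^Q,p,Y,p',Y',X')\le\varepsilon\qquad\text{on }[0,1].$$

**Proposition 5.2:** *There is a constant $C$ with the following properties.*

*(a) For each $a\in[0,1]^d$ there is a $0$-motion with $X(1)=(a,\varphi(a))$ and $X'(1)=0$. Its derivative is $C$-Lipschitz and equals $(-Q\mathbf e_o,0,0)$ at $t=0$.*

*(b) Every $\varepsilon$-motion satisfies $X^r(1)\ge\varphi(X^a(1))-C\varepsilon$.*

*(c) If $0<\varepsilon\le1/C$, every $\varepsilon$-motion has at least $\varepsilon^{-\nu/q}/C$ disjoint time intervals on each of which some function $p_j-\tau^Q/2$ changes sign.*

*Proof of (a):* Follow the edges of the run in (M3), with $z=\tau^Q$. Cross an edge $(i,j)$ by setting

$$p=z\big((1-\lambda)\mathbf e_i+\lambda\mathbf e_j\big).$$

Here $\lambda$ is a time rescaling of a fixed smooth nondecreasing function from $[0,1]$ onto $[0,1]$. This function is constant near the ends, and has derivative at least $1$ where its value is in $[1/4,3/4]$. While $\lambda\in[1/3,2/3]$, move the written registers monotonically to their new values, along another fixed smooth profile.

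After edge 1 of the $k$-th emission, wait at its head until $\tau=\frac34 2^{-k}$. Cross all other edges without waiting. Give the duration $c_02^{-(\nu+2)k}$ to each crossing between the $(k-1)$-th wait, or the start, and the $k$-th wait.

There are at most $C2^{(\nu+1)k}$ such crossings. For small $c_0$ they take total time at most $2^{-k-1}$, so the $k$-th wait begins while $\tau\ge2^{-k}$. Thus all tests hold, and so does (S5). For small $c_0$ we also have

$$p_j'=z(\lambda'-Q\lambda/\tau)\ge0\qquad\text{when }\lambda\in[1/4,3/4].$$

Define $X'=\sum_kb_k\Theta(\tau^Q,w_k)$. Then (S4) holds, $X'$ is Lipschitz, and $X(1)=(a,\varphi(a))$ by (V.2).

In the crossings just considered, $z$ and all displacements are $O(w_k)$, while the square of the duration is $c_0^2w_k$. Hence $p''$ and $Y''$ are bounded, uniformly in $k$ and $a$, and the motion extends to $t=1$.

*Proof of (b) and (c):* By (S4),

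$$|X'|\le C(\tau^Q+\varepsilon)\qquad\text{on }[0,1]. \tag{V.4}$$

This proves (b) when $\varepsilon$ is bounded away from zero. The case $\varepsilon=0$ follows by a limit. So let $\varepsilon>0$ be small.

Define $\tau_*\in(0,1)$ by $\varepsilon=\delta\tau_*^q$, where $\delta$ is a small constant. Until it is fixed at the end of Step 3, the constants $C$ do not depend on $\delta$. We work on $[0,t_*]$, where $t_*=1-\tau_*$. There $z=\tau^Q$ satisfies $\varepsilon\le\delta z$.

At each time, choose an edge $e$ such that the motion is within $\varepsilon$ of $S_e$, and call it the *mode*.

*Step 1. The motion follows a directed path.* Put $\pi=p/z$. The closed sets $T_i=\{t\le t_*\mid\pi_i(t)\ge0.8\}$ are disjoint, and $0\in T_o$. On $T_i$ the mode is incident to $i$, and $|Y'|\le\varepsilon$ by (S3).

On a component of the complement of $\bigcup_iT_i$, exactly two coordinates $\pi_i,\pi_j$ exceed $0.1$. So the mode is one fixed edge $(i,j)$. While $\pi_j\in[0.26,0.74]$, condition (S2) gives $p_j'\ge-\varepsilon$. Since $z$ decreases, $\pi_j$ drops by at most $\delta$ over any time interval spent in this range. It therefore cannot traverse $[0.26,0.3]$ or $[0.7,0.74]$ downwards.

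Call a component a *crossing* if it contains a time with $\pi_j\in[0.3,0.7]$. A crossing starts in $T_i$. It either ends in $T_j$ or is unfinished at $t_*$. Any other component returns to the set from which it started, or ends at $t_*$, and $|Y'|\le\varepsilon$ on it.

Since $\pi$ is Lipschitz on $[0,t_*]$, there are finitely many crossings. They form a directed path from $o$, with two properties.

- A register has speed at most $\varepsilon$, except during crossings of edges that write it. Its total drift between such crossings is therefore at most $\varepsilon$.
- Each completed crossing contains a time with $\pi_j=1/2$. At that time its test holds up to $C\varepsilon$.

*Step 2. The number of stages.* Let $k$ be the number of emission chains completed by time $t_*$. The register $w$ is written only in emission chains. Their tests 4 and 6 multiply its error by $2^{-Q}$ and add $O(\varepsilon)$. Hence, for $j\le k+1$,

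$$|w-w_j|\le C\varepsilon \tag{V.5}$$

from the end of crossing 5 of emission $j-1$, or from $t=0$, until crossing 5 of emission $j$ begins.

At time $t_*$, either $w=w_{k+1}+O(\varepsilon)$, or crossing 5 of the next emission has begun and $\hat w=w_{k+2}+O(\varepsilon)$. In both cases (S5) gives $w_{k+2}\le C\tau_*^Q$. Thus

$$2^{-qk}\le C\varepsilon/\delta. \tag{V.6}$$

In particular, $k\ge1$ when $\varepsilon$ is small compared with $\delta$.

Test 2 of emission $k$ gives $\tau_*^Q\le w_k+C\varepsilon$, hence $\tau_*^Q\le2w_k$ for small $\delta$. It follows that

$$\varepsilon\le4\delta\,2^{-j}w_j\qquad\text{for all }j\le k. \tag{V.7}$$

*Step 3. The first $k$ stages form a run.* We argue by induction on the instructions. Suppose that those executed so far form a run, now in stage $j\le k$. Let $h_l$ and $c_l$ be the height and code of stack $l$, and consider the weighted error

$$E_l=4^{h_l}\,|s_l-w_jc_l| .$$

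An exact push or pop with $w=w_j$ leaves $E_l$ unchanged, and an exact emission decreases it. By Step 1, (V.5) and (M1), an actual instruction therefore increases $E_l$ by at most $C2^{j/2}\varepsilon$.

Initially, and after each emptiness test of stack $l$, we have $E_l\le C\varepsilon$. So errors accumulate over at most $Cj$ instructions, however long the stage is. By (V.7),

$$|s_l-w_jc_l|\le Cj2^{j/2}\varepsilon\le C\delta w_j .$$

The guard of the next instruction holds up to $C\varepsilon$, and the three sets in (V.1) are at distance at least $1/4$ from each other. For small $\delta$, that instruction is therefore enabled. This completes the induction. We now fix $\delta$.

*Step 4. The output.* For $j\le k$, let $t_j^1<t_j^2$ be times at which tests 1 and 2 of emission $j$ hold up to $C\varepsilon$. Between them the mode is one of these two edges. By (S4) and (V.5),

$$X'=b_j\Theta(\tau^Q,w_j)+O(\varepsilon)\qquad\text{on }[t_j^1,t_j^2].$$

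Since $\tau$ decreases, the two tests give $\Theta(\tau^Q,w_j)\le C\varepsilon$ outside $[t_j^1,t_j^2]$. This pulse has support of length at most $2^{-j}$. So its integral over $[t_j^1,t_j^2]$ is $2^{-qj}+O(2^{-j}\varepsilon)$.

At all other times in $[0,t_k^2]$ we have $X'=O(\varepsilon)$. Indeed, either (V.5) holds for some $j\le k$, and then $\Theta(z,w)=O(\varepsilon)$, or $w$ is being written, and then the mode has label $0$. Summing,

$$X(t_k^2)=(a_k,r_k)+O(\varepsilon).$$

At time $t_k^2$ we have $\tau^Q\le Cw_k$. By (V.4) and (V.6), the remaining displacement of $X$ is $O(2^{-qk}+\varepsilon)=O(\varepsilon)$. Now (M2), (V.6) and the Lipschitz continuity of $\varphi$ give (b).

Finally, stage $k$ contains at least $2^{\nu k}\ge\varepsilon^{-\nu/q}/C$ completed crossings. On each of them some $\pi_j-1/2$ changes sign. This is (c). □

*Proof of Theorem 2.1 (b):* We use the horizon $[0,4]$ and initial times in $[0,1]$. Rescaling time then gives the statement.

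*The system.* The state is $(\xi,y)$, where $\xi=(a,\theta,\zeta)$ and

$$\zeta=(z,z',\dots,z^{(Q)},p,Y,X,p',Y',X').$$

We set $a'=0$ and $\theta'=1$, and call $\theta$ the clock. The controls of $\zeta$ are $z^{(Q+1)},p'',Y'',X''$, each bounded by a constant $H_1$. The last control is $y'\in[0,H_2+1]$, with $H_2>0$ chosen below. Let

$$\Omega=\{(\theta,\zeta,y)\mid-2<\theta<-1,\ |\zeta|<1,\ -1<y<0\}.$$

From these initial data the clock always passes through $[0,1]$.

Let $\zeta_0$ be the common initial value of the motions in Proposition 5.2 (a), together with $z=\tau^Q$ and the derivatives listed in $\zeta$. It is rational. Chains of integrators are controllable. So for a large integer $H_1$, every initial point has a *reference trajectory* $\xi(\cdot)$ of the following form. It steers $\zeta$ to $\zeta_0$ at $\theta=0$. It follows the $0$-motion for $a$, with $z=(1-\theta)^Q$, while $0\le\theta\le1$. Afterwards the controls of $\zeta$ are zero.

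All trajectories $\xi(\cdot)$ from our initial data stay in a bounded set $D$, and have speed at most some integer $H$.

*The constraint.* Let $S$ be the rational polyhedral set of points $\xi$ satisfying:

- $|\zeta-\zeta_0|\le H|\theta|$ and $|X^a-a|\le H|1-\theta|$;
- if $0<\theta<1$, then $z^{(Q)}=Q!$ and $(z,p,Y,p',Y',X')\in S_0$;
- if $\theta>1$, then $X'=0$.

Reference trajectories stay in $S$. Define

$$\Phi(\xi)=\max\big\{-3,\ \min\{d_S(\xi)-\theta_-,\ \varrho-|\xi|\}\big\},\qquad K=\{(\xi,y)\mid y\ge\Phi(\xi)\}.$$

The integer $\varrho$ is taken so large that $\Phi=d_S-\theta_-$ on $D$. Then $K$ is a rational polyhedral set, and its interior contains $[0,1]^d\times\Omega$.

*Inward pointing.* The function $\Phi$ is $2$-Lipschitz. So at every boundary point, $C_K$ contains the cone $\{y'\ge2|\xi'|\}$. Where $|\xi|>\varrho+3$, it is the half-space $\{y'\ge0\}$. Let the integer $H_2$ bound $2|\xi'|$ over all admissible velocities at points with $|\xi|\le\varrho+3$.

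An admissible velocity $v\notin\operatorname{Int}C_K$ then has $y'\le H_2$. Obtain $\bar v$ from $v$ by raising $y'$ to $H_2+1$. Both $\bar v$ and $\bar v-v$ lie in $\mathbf e_y+C_K$, where $\mathbf e_y$ is the unit vector in the $y$ direction. Since $C_K$ contains the ball of radius $1/3$ around $\mathbf e_y$, condition (II.1) holds with $\rho=1/3$.

*The value.* Consider any trajectory from our initial data, feasible or not. Let $\varepsilon$ be the maximum of $d_S(\xi)$ over the times with $\theta\ge0$. We claim that

$$X^r(4)\ge\varphi(a)-C_2\varepsilon, \tag{V.8}$$

with an integer $C_2$ independent of the trajectory. Since $D$ is bounded, we may assume $\varepsilon<1/4$.

The definition of $S$ gives $\zeta=\zeta_0+O(\varepsilon)$ at $\theta=0$, and $X^a=a+O(\varepsilon)$ at $\theta=1$. Its second condition holds up to $\varepsilon$ for $\varepsilon<\theta<1-\varepsilon$. Because speeds are bounded, it holds up to $C\varepsilon$ for $0\le\theta\le1$. Integrating $z^{(Q)}$ gives $z=(1-\theta)^Q+O(\varepsilon)$ there.

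Thus $(p,Y,X)$, as a function of $\theta\in[0,1]$, is a $C\varepsilon$-motion. After $\theta=1$, the variable $X$ moves by $O(\varepsilon)$. Proposition 5.2 (b) now yields (V.8).

Choose the cost

$$g=X^r+(C_2+1)\,y.$$

On a feasible trajectory $y$ is nondecreasing, so $y(4)\ge\varepsilon$. By (V.8), the cost is at least $\varphi(a)+\varepsilon$.

Conversely, follow the reference trajectory, raise $y$ at unit speed until it reaches $0$, and keep it there. This trajectory is feasible and costs exactly $\varphi(a)$. Hence (II.3) holds. □

## VI. DISCRETIZATION AND OPTIMAL SYNTHESIS

For a trajectory $x$ on $[0,1]$ starting at $x_0\in K$, define

$$\operatorname{err}(x)=\big(g(x(1))-V(0,x_0)\big)_++\max_{t\in[0,1]}d_K(x(t)).$$

The *size* of a piecewise polynomial control is the sum, over its pieces, of the degree plus one. By Theorem 4.1, step controls of size $N$ always achieve $\operatorname{err}=O(N^{-2})$. Higher degrees and adapted meshes do not improve this order on the class.

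**Corollary 6.1:** *For every $\beta>2$ there are a problem satisfying (H), a point $x_0\in\operatorname{Int}K$ and $c>0$ such that every piecewise polynomial control of size $N$ gives $\operatorname{err}(x)\ge cN^{-\beta}$.*

*Proof:* Use the problem of Section V with $\varphi=0$ and $\nu$ so large that $q/\nu\le\beta$. Take $x_0\in[0,1]^d\times\Omega$, and suppose that $\operatorname{err}(x)\le\eta$ with $\eta>0$ small.

In the notation of (V.8), the final value of $y$ is at least $\varepsilon-3\eta$. So the cost is at least $\varepsilon-C\eta$, and therefore $\varepsilon\le C\eta$. The trajectory thus contains a $C\eta$-motion.

By Proposition 5.2 (c), the functions $p_j-\tau^Q/2$ change sign on at least $\eta^{-\nu/q}/C$ disjoint intervals. On a piece where the control has degree $D$, they are polynomials of degree at most $\max\{D+2,Q\}$. Hence $\eta^{-\nu/q}\le CN$. □

We turn to the feedback map of [10],

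$$G(t,x)=\{v\in Ax+U\mid D_\uparrow V(t,x)(1,v)\le0\},$$

where $D_\uparrow$ denotes the lower Dini directional derivative.

**Corollary 6.2:** *There are a problem satisfying (H) and a nonempty open set $\mathcal O\subset(0,1)\times\operatorname{Int}K$ with the following properties.*

*i) Clarke's gradient of $V$ is the same nondegenerate segment at every point of $\mathcal O$.*

*ii) At no point of $\mathcal O$ does $V$ have an affine approximation with remainder $O(|\cdot|^{1+\gamma})$, for any $\gamma>0$.*

*iii) In every nonempty open subset of $\mathcal O$, the points where some one-sided directional derivative of $V$ fails to exist have Hausdorff dimension $n+1$.*

*iv) $G(t,x)=Ax+U$ on a dense subset of $\mathcal O$, although the system can increase a coordinate that every optimal trajectory keeps constant while in $\mathcal O$.*

*Proof:* Assign slopes to the dyadic subintervals of $[0,1]$, starting with $1/2$. When an interval of generation $k-1$ with slope $\mu$ is halved, both halves keep the slope $\mu$, unless $k$ is a perfect square. In that case the left half gets $\mu-\frac12\min\{\mu,1-\mu\}$, and the right half gets $\mu+\frac12\min\{\mu,1-\mu\}$.

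Let $\varphi$ be the continuous function with $\varphi(0)=0$ and these mean slopes. It is strictly increasing and $1$-Lipschitz. Its values on $2^{-k}\mathbb Z$ are computed exactly in polynomial time and linear space.

Apply the construction of Section V, with $a'=0$ replaced by $a'\in[0,1]$. The proof of (V.8) now gives the bound with the value of $a$ at $\theta=1$. This is at least as strong, because $\varphi$ is nondecreasing. So $V=\varphi(a)$ on $\mathcal O=(0,1/4)\times(0,1)\times\Omega$.

Repeatedly choosing left halves drives the slope to $0$, and choosing right halves drives it to $1$. Hence Clarke's gradient of $\varphi$ is $[0,1]$ everywhere, which gives i).

It also follows that the right derivative of $\varphi$ vanishes at dyadic points. There every admissible velocity belongs to $G$. Since $V$ is constant along optimal trajectories and $\varphi$ is strictly increasing, iv) follows.

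Put $h=2^{-j^2}$. On each interval of generation $j^2-1$ we have $\min\{\mu,1-\mu\}\ge2^{-j}$. The second difference of $\varphi$ over it is therefore

$$h\min\{\mu,1-\mu\}\ge h2^{-j},$$

which is not $O(h^{1+\gamma})$. This gives ii).

For iii), start in any dyadic interval and prescribe two binary digits of $a$ for each large $j$. Digit $j^2-1$ is zero. Digit $j^2$ raises the slope if it is at most $1/2$, and lowers it otherwise. The slopes then eventually remain in $[1/4,3/4]$.

The neighboring interval of generation $j^2-1$ to the right of $a$ lies within $4h$ of $a$ and has second difference at least $h/4$. So $\varphi$ has no right derivative at $a$. Only $O(\sqrt k)$ of the first $k$ digits are prescribed. By the mass distribution principle, these points form a set of dimension one. Taking products gives iii). □

## VII. CONCLUSIONS

For linear systems with rational polyhedral data, the inward pointing condition of [10] has two consequences for the value function: it is locally Lipschitz, and it can be certified to accuracy $\varepsilon$ in about $\varepsilon^{-1/2}$ steps with logarithmic memory. When the dimension is unrestricted, and apart from the critical exponent, these are the only restrictions on its rational affine sections. In particular, the Dini derivatives in the optimal synthesis of [10] cannot be replaced by ordinary directional derivatives, even for chains of integrators. Two is the best order of approximation by piecewise polynomial controls that holds throughout this class. The critical exponent, and the description of value functions in a fixed small dimension, remain open.
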